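# Distributed Linear Solvers on Random Heterogeneous Data: Limit Laws and Exact Speed-Ups for Square Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ linear equations in $n$ unknowns, divided among $m$ machines. Two different condition numbers govern the convergence rates of Accelerated Projection-Based Consensus (APC) and the Distributed Heavy-Ball Method (D-HBM). We determine both, as $n\to\infty$, for random data in which each machine has its own covariance matrix. We assume that the rows are independent linear images of vectors with i.i.d. centered subgaussian entries, that the covariances have eigenvalues bounded above and away from zero, and that no machine holds almost all the equations. The covariances and the number of machines are otherwise arbitrary. Both condition numbers have order $n^2$ and share one universal limit law, and their ratio is asymptotically an explicit deterministic number. For equally sized machines with a common covariance, APC is asymptotically faster by a factor of at least $m/(m-1)$, with equality for isotropic data. With different covariances, either method can be faster by any constant factor. As a by-product, we extend the Edelman–Tao–Vu law for the smallest singular value to this model, in which the covariance may change from row to row.

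**Key words.** distributed algorithms, iterative methods for linear systems, random matrices, smallest singular value

**MSC codes.** 68W15, 65F10, 60B20

## 1. Introduction

When a linear system is spread over several machines, the cost of solving it depends heavily on the number of communication rounds. Gradient-based solvers aggregate local gradients of the squared residual. Projection-based solvers aggregate projections onto the local solution sets. The leading representatives of the two classes are D-HBM [15] and APC [2].

The rate of D-HBM is determined by the condition number of $A^\top A$, where $A$ is the coefficient matrix. The rate of APC is determined by that of $S$, the sum of the orthogonal projectors onto the machines' row spaces. A classical result on block scaling gives $\kappa(S)\le m\,\kappa(A^\top A)$ [9], which does not decide between the methods.

Velasevic, Parasnis, Brinton, and Azizan [19] proposed data heterogeneity as the deciding factor. They bounded $\kappa(S)$ through the smallest angle $\theta_{\mathrm H}$ between the row spaces of two machines. Their upper bound in terms of $m$ requires $(m-1)\cos\theta_{\mathrm H}<1$. In their experiments on square Gaussian systems, APC wins by a margin that shrinks with $m$ and grows when the entries have a nonzero mean. They left open both the effect of the number of machines and the analysis of random data, Gaussian or otherwise.

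We answer these two questions for square systems, allowing every machine its own well-conditioned covariance. The main difficulty is that the smallest eigenvalues do not concentrate. Each fluctuates on the scale of its own size, so separate estimates of them cannot show which method is faster. We prove that their fluctuations coincide to first order.

For Gaussian matrices, the limit law of the smallest singular value is due to Edelman [10]. Tao and Vu [18] extended it to independent entries of equal variance under a moment condition, and Che and Lopatto [7] treated sparse matrices. For unequal variances, tail bounds [14] and local laws [1] are known. The global spectrum of block correlation matrices, of which $S$ is an instance up to similarity, is studied in [5]. We are not aware of an earlier limit law for the smallest singular value with general row-dependent covariances, or of a joint law for the two condition numbers. Our proof combines the sampling method of [18] with the free-probability comparison theorems of [3, 4, 6]. The new ingredient that connects them is a description of all vectors that the matrix nearly annihilates.

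### 1.1. Summary of Contributions

Items 1–3 hold as $n\to\infty$ under Assumption 2.1.

1. ***A Measure of Heterogeneity.*** We define the *cross-machine overlap* $\eta$ of the covariances and prove that it is the asymptotic ratio of the smallest eigenvalues of $A^\top A$ and $S$ (Theorem 4.1).
2. ***Convergence Rate Analysis.*** We find the joint limit law of the two condition numbers and an explicit formula for the speed-up of APC (Theorems 4.1 and 4.2, Corollary 4.3).
3. ***Effect of the Number of Machines.*** For equally sized machines with any common covariance, the speed-up is at least $m/(m-1)$. This bound is sharp (Theorem 4.4).
4. ***Illustrative Examples.*** Heterogeneity can favor either method. For i.i.d. Gaussian entries with a nonzero mean and a fixed number of equally sized machines, the speed-up has order $\sqrt n$.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. An event holds *with high probability* (w.h.p.) if its probability tends to one. We write $X_n\simeq Y_n$ if $X_n/Y_n\to1$ in probability, $X_n=O_P(Y_n)$ if $X_n/Y_n$ is tight, and $\Rightarrow$ for convergence in distribution. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Finally, $\xi$ is a random variable with Edelman's law,
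$$\mathbb P(\xi>x)=e^{-x/2-\sqrt x},\qquad x\ge0 .$$

## 2. Problem Formulation

### 2.1. The Setup

Consider $Ax=b$ with $A\in\mathbb R^{n\times n}$. Machine $i\in[m]$ holds the block $A_i$ formed by a set $I_i$ of $p_i\ge1$ consecutive rows. These sets partition $[n]$.

**Assumption 2.1.** Fix $L\ge2$ and a real subgaussian random variable $\zeta$ with mean $0$ and variance $1$. Let $Z$ be an $n\times n$ matrix of independent copies of $\zeta$, with row blocks $Z_i$. For every $i$,
$$A_i=Z_i\Sigma_i^{1/2},\qquad L^{-1}I\preceq\Sigma_i\preceq LI,\qquad p_i\le(1-1/L)\,n .$$
The number $m$, the sizes $p_i$, and the covariances $\Sigma_i$ are deterministic and may depend on $n$.

The covariances need not commute, and $\zeta$ may be discrete. Taking $m=n$ gives every row its own covariance. We will prove that $A$ is invertible w.h.p., and all condition numbers refer to that event.

### 2.2. Accelerated Projection-Based Consensus

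In APC, each machine moves within its own solution set toward the server's estimate, and the server averages the results. Both steps use momentum. Put
$$D=\operatorname{diag}(A_1A_1^\top,\dots,A_mA_m^\top),\qquad S=\sum_iA_i^\top(A_iA_i^\top)^{-1}A_i=A^\top D^{-1}A .$$
The optimal rate is $\rho_{\mathrm{APC}}=1-2/(\sqrt{\kappa(S)}+1)$ [2]. Since $S$ is similar to $D^{-1}AA^\top$, its extreme eigenvalues are the extreme values of
$$\frac{\|A^\top u\|^2}{u^\top Du},\qquad u\ne0.\tag{2.1}$$

### 2.3. Distributed Heavy-Ball Method

D-HBM applies gradient descent with momentum to $\frac12\|Ax-b\|^2$. Its optimal rate is $\rho_{\mathrm{HBM}}=1-2/(\sqrt{\kappa(A^\top A)}+1)$ [2, 15].

**Definition 2.2 (Speed-Up).** The speed-up of APC is $R_n=\log\rho_{\mathrm{APC}}/\log\rho_{\mathrm{HBM}}$.

At these rates, D-HBM needs $R_n$ times as many rounds as APC per digit of accuracy.

## 3. Geometric Notions of Data Heterogeneity

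We first put the machines on a common scale, using the scaling of Gurvits and Samorodnitsky [11].

**Lemma 3.1 (Balancing Weights).** There is a unique positive probability vector $w$ such that $W=\sum_iw_i\Sigma_i$ satisfies $w_i\operatorname{tr}(\Sigma_iW^{-1})=p_i$ for all $i$.

*Proof.* The function $x\mapsto\log\det(\sum_ie^{x_i}\Sigma_i)-\sum_ip_ix_i$ is unchanged when a constant is added to all $x_i$. It is at least $\max_ix_i-\min_ix_i-n\log L$, so it has a minimizer. The first-order conditions are the required equations for $w_i\propto e^{x_i}$.

The equations are invariant under scaling $w$. Given two nonproportional solutions, rescale them so that $w'\le w$ with equality at some $i$. Then $W'\prec W$, so $\operatorname{tr}(\Sigma_iW'^{-1})>\operatorname{tr}(\Sigma_iW^{-1})$. This contradicts the $i$th equation. ∎

**Definition 3.2 (Cross-Machine Overlap).** Let $B_i=w_iW^{-1/2}\Sigma_iW^{-1/2}$, so that $\sum_iB_i=I$ and $\operatorname{tr}B_i=p_i$. The cross-machine overlap is
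$$\eta=\sum_i\operatorname{tr}\big(W(B_i-B_i^2)\big)=\sum_{i\ne j}\operatorname{tr}(WB_iB_j).$$

Call the data *whitened* if $\sum_ip_i\Sigma_i=nI$ and $\operatorname{tr}\Sigma_i=n$ for all $i$. Then $w_i=p_i/n$ and $W=I$, and the Cauchy–Schwarz inequality gives
$$\eta=\sum_{i\ne j}\operatorname{tr}(B_iB_j)\le n\Big(1-\sum_i(p_i/n)^2\Big).$$
Equality holds exactly when every $\Sigma_i=I$. Thus any heterogeneity lowers the overlap of whitened data. For two orthogonal projectors, the trace of the product is the sum of the squared cosines of all principal angles. In this sense $\eta$ accounts for all angles, whereas $\theta_{\mathrm H}$ records the smallest.

**Definition 3.3 (Edge Parameters).** Define $\Lambda_{\mathrm{HBM}}$ as the infimum of those $\lambda$ for which there exist $c_1,\dots,c_m>0$ such that, with $\Pi_i=c_i\Sigma_i$ and $\Pi=\sum_i\Pi_i$,
$$\Pi\prec\lambda I,\qquad c_i-\operatorname{tr}\big(\Pi_i(\lambda I-\Pi)^{-1}\big)\ge p_i\quad\text{for all }i.\tag{3.1}$$
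Define $\Lambda_{\mathrm{APC}}$ in the same way, with $\Pi_i=c_i\Sigma_i(I+c_i\Sigma_i)^{-1}$ and the conditions
$$\Pi\prec\lambda I,\qquad\operatorname{tr}\Pi_i-\operatorname{tr}\big(\Pi_i(I-\Pi_i)(\lambda I-\Pi)^{-1}\big)\ge p_i\quad\text{for all }i.\tag{3.2}$$

None of these quantities depends on $\zeta$. The proofs show that $\eta$, $\operatorname{tr}W^{-1}$, and $\Lambda_{\mathrm{HBM}}$ have order $n$, and that $\Lambda_{\mathrm{APC}}$ has order one.

## 4. Main Results

We begin with the smallest eigenvalues.

**Theorem 4.1.** Under Assumption 2.1, $A$ is invertible w.h.p., and
$$\xi_n:=\operatorname{tr}(W^{-1})\,\lambda_{\min}(A^\top A)\ \Rightarrow\ \xi,\qquad\qquad\lambda_{\min}(S)\simeq\frac{\lambda_{\min}(A^\top A)}{\eta}.$$

The full proof is in the supplementary material. Its steps are as follows.

1. We normalize $A$ and replace its entries by free semicircular operators. An identity for isometries then determines the relevant quadratic forms on every nearly annihilated vector.
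2. We transfer this description to the random matrix.
3. We deduce that a few rows, projected onto the orthogonal complement of the others, form an asymptotically standard Gaussian matrix.
4. We show that no small set of columns dominates the inverse.
5. We sample columns of the inverse to obtain the limit law.
6. We undo the normalization and evaluate (2.1).

The largest eigenvalues are asymptotically deterministic.

**Theorem 4.2.** Under Assumption 2.1, $\lambda_{\max}(A^\top A)\simeq\Lambda_{\mathrm{HBM}}$ and $\lambda_{\max}(S)\simeq\Lambda_{\mathrm{APC}}$.

The formula for $\Lambda_{\mathrm{HBM}}$ is a form of Lehner's variational formula [13]. We obtain both formulas from one positivity criterion for indefinite quadratic forms.

Since $-\log\big(1-2/(\sqrt\kappa+1)\big)\sim2/\sqrt\kappa$ as $\kappa\to\infty$, the two theorems give the rates.

**Corollary 4.3.** Under Assumption 2.1,
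$$\kappa(A^\top A)\simeq\frac{\Lambda_{\mathrm{HBM}}\operatorname{tr}W^{-1}}{\xi_n},\qquad\kappa(S)\simeq\frac{\eta\,\Lambda_{\mathrm{APC}}\operatorname{tr}W^{-1}}{\xi_n},\qquad R_n\simeq\sqrt{\frac{\Lambda_{\mathrm{HBM}}}{\eta\,\Lambda_{\mathrm{APC}}}} .$$

Each method therefore needs a random number of rounds of order $n$ per digit, and the randomness cancels in the comparison.

### 4.1. Comparison of $\rho_{\mathrm{APC}}$ and $\rho_{\mathrm{HBM}}$

We first consider machines that sample from the same distribution.

**Theorem 4.4.** Suppose that Assumption 2.1 holds with $p_i=n/m$ and $\Sigma_i=\Sigma$ for all $i$. Then, for every $\varepsilon>0$, w.h.p.
$$R_n\ge\frac m{m-1}-\varepsilon .$$
If $\Sigma=I$, then $R_n\simeq m/(m-1)$ and $\kappa(S)\simeq4(1-1/m)^2n^2/\xi_n$.

Isotropic data are thus the least favorable common distribution for APC. The formula also accounts for the shrinking margin in the zero-mean experiment of [19].

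The next result isolates the effect of heterogeneity.

**Corollary 4.5.** Suppose that Assumption 2.1 holds.

(a) For whitened data, $\Lambda_{\mathrm{HBM}}=4n$ and $\kappa(A^\top A)\simeq4n^2/\xi_n$.

(b) If $m=2$, then $\frac12\eta\operatorname{tr}(W^{-1})\,\theta_{\mathrm H}^2\Rightarrow\xi$. If the data are also whitened, then $R_n\simeq\sqrt{n/\operatorname{tr}(B_1B_2)}$.

(c) If $\max_ip_i=o(n)$ and $\operatorname{tr}\Sigma_i=n$ for all $i$, then $R_n\simeq1$.

On whitened data, the limit law for D-HBM does not depend on heterogeneity at all. With two machines, heterogeneity of whitened data can only help APC. Under the conditions of (c), the two methods are asymptotically equally fast.

## 5. Illustrative Examples

**Example 5.1 (Heterogeneity favors APC).** Take two equally sized machines with $\Sigma_1=I+\Delta$ and $\Sigma_2=I-\Delta$. Here $\Delta$ is symmetric, $\operatorname{tr}\Delta=0$, and $\|\Delta\|\le1-1/L$. Corollary 4.5 gives
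$$R_n\simeq\frac{2}{\sqrt{1-\operatorname{tr}(\Delta^2)/n}} .$$
For large $L$, this can be an arbitrarily large constant.

**Example 5.2 (Heterogeneity favors D-HBM).** Fix $k\ge2$, and let $n=2kp$ with $p$ even. Choose mutually orthogonal projectors $P_1,\dots,P_k$ of rank $p-1$, $P'$ of rank $k$, and $P''$ of rank $n/2$. Give machines $1,\dots,k$ the size $p$ and the matrices $B_i^\circ=P_i+P'/k$. Give two further machines the size $n/4$ and the matrices $B_i^\circ=P''/2$. With $\epsilon=1/(4k^2)$, set
$$B_i=(1-\epsilon)B_i^\circ+\epsilon(p_i/n)I,\qquad\Sigma_i=(n/p_i)B_i .$$
These data are whitened and satisfy Assumption 2.1 with $L=4k^2$. The last two machines alone give $\eta\ge(1-\epsilon)^2n/4\ge n/5$.

Consider a feasible point of (3.2). For $i\le k$, write $c_i\Sigma_i=aB_i$. Then
$$p\le\operatorname{tr}\Pi_i\le(p+k)\frac a{1+a}+a\epsilon p ,$$
which forces $a>k$ when $p$ is large. Hence $\Pi_i\succeq P'/3$, and so $\Lambda_{\mathrm{APC}}\ge k/3$. Corollary 4.3 gives $R_n^2\le61/k$ w.h.p. Thus D-HBM can win by any constant factor, even on whitened data.

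A nonzero mean lies outside Assumption 2.1, and it changes the order of the speed-up.

**Proposition 5.3.** Let $A$ have i.i.d. $\mathcal N(\mu,1)$ entries, with $\mu\ne0$ and $m\ge2$ fixed and $p_i=n/m$. Then $R_n/\sqrt n$, $\sqrt n/R_n$, and $n^2/\kappa(S)$ are all tight.

This explains the larger advantage of APC observed for $\mu=1$ in [19]. It also shows that $\kappa(S)$ does not stay bounded in $n$, contrary to the interpretation offered for the second experiment there.

## 6. Conclusion and Future Directions

For square systems satisfying Assumption 2.1, we determined the rates of APC and D-HBM to first order. The two rates share one universal random factor, and an explicit function of the covariances and block sizes gives the speed-up.

Our limits come without finite-size error bounds. It remains to obtain such bounds, and to treat rectangular systems, heavy tails, and covariances whose condition numbers grow with $n$.

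---

## Supplementary Material: Proofs

### SM1. The Free Model

Write $z_\alpha$, $\alpha\in[n]^2$, for the entries of $Z$. Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in the letters $\alpha$. Let $\ell_\alpha$ be the operator that prepends $\alpha$, so that $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$. The *free version* of a matrix $X=X_0+\sum_\alpha z_\alpha X_\alpha$ is
$$X_{\mathrm f}=X_0\otimes1+\sum_\alpha X_\alpha\otimes(\ell_\alpha+\ell_\alpha^*).$$
We identify a deterministic matrix $K$ with $K\otimes1$. When $X_0=0$, put $\ell(X)=\sum_\alpha X_\alpha\otimes\ell_\alpha$. Then
$$X_{\mathrm f}=\ell(X)+\ell(X^\top)^*,\qquad\ell(X)^*K\,\ell(X')=\mathbb E[X^\top KX'].\tag{S1}$$

We use two known results about a symmetric $d\times d$ matrix $H=H_0+\sum_\alpha z_\alpha H_\alpha$ with independent, centered, unit-variance $z_\alpha$.

**Fact A.** Let $\sigma^2=\|\sum_\alpha H_\alpha^2\|$ and $v=\sup_{\|a\|=1}\|\sum_\alpha a_\alpha H_\alpha\|_F$. Suppose that $\|z_\alpha H_\alpha\|\le R$ almost surely for all $\alpha$. For $t\ge0$, with probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $H$ and $H_{\mathrm f}$ is at most a universal constant times
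$$\sqrt{v\sigma}\,(\log d)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt .$$

This combines the spectrum universality theorem of [6], which compares $H$ with a Gaussian matrix, and the two-sided theorem of [4], which compares that matrix with $H_{\mathrm f}$.

**Fact B.** Let $\mathsf E$ denote compression to the empty word. If $H_{\mathrm f}$ is invertible, then $M=\mathsf E[H_{\mathrm f}^{-1}]$ satisfies
$$\Big(H_0-\sum_\alpha H_\alpha MH_\alpha\Big)M=I.$$

This is the matrix Dyson equation [12], with the spectral parameter sent to zero.

Call a matrix $X$ that is linear in $Z$ *admissible*, with constant $C_0$, if it has at most $2n^2$ rows and columns and
$$\|X\|_F\le C_0n^{-1/2}\|Z\|_F\ \text{ for every value of }Z,\qquad\|\mathbb EX^\top X\|\le C_0,\qquad\|\mathbb EXX^\top\|\le C_0 .$$
Put $\mathbf A=\operatorname{diag}(A_1,\dots,A_m)\in\mathbb R^{n\times mn}$, so that $D=\mathbf A\mathbf A^\top$. Both $A/\sqrt n$ and $\mathbf A/\sqrt n$ are admissible. The norm conditions persist, with a new constant, under transposition, multiplication by bounded deterministic matrices, and stacking two matrices.

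**Lemma S1 (Transfer).** Fix $C_0$. Consider at most $n^3$ matrices of the form $P=N+X^\top JX$. Here $N$ is deterministic and symmetric with $\|N\|\le C_0$, $J$ is a deterministic diagonal matrix of signs, and $X$ is admissible with constant $C_0$. Put $P_{\mathrm f}=N+X_{\mathrm f}^*JX_{\mathrm f}$. Then
$$\max_P\big|\lambda_{\min}(P)-\min\operatorname{sp}(P_{\mathrm f})\big|\to0\quad\text{in probability.}$$

*Proof.* Truncate the entries of $Z$ at $\log n$, then center and rescale them. Since $\zeta$ is subgaussian, w.h.p. this changes $Z$ by $o(1)$ in Frobenius norm, and hence changes every $X$ by $o(1)$. We may therefore assume $|z_\alpha|\le2\log n$. Consider
$$H(\lambda)=\begin{pmatrix}N-\lambda I&X^\top\\X&-J\end{pmatrix}=\begin{pmatrix}I&0\\-JX&I\end{pmatrix}^{\!\top}\begin{pmatrix}P-\lambda I&0\\0&-J\end{pmatrix}\begin{pmatrix}I&0\\-JX&I\end{pmatrix}.$$
Its parameters are $\sigma=O(1)$, $v=O(n^{-1/2})$, and $R=O(n^{-1/2}\log n)$. Apply Fact A with $t=\log^2n$, and take a union bound over the family and over a grid of mesh $1/n$ in $\lambda$. W.h.p., the spectra of $H(\lambda)$ and $H_{\mathrm f}(\lambda)$ are within $o(1)$ of each other, uniformly over the family and over $\lambda$ in any fixed bounded interval.

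By (S1), $\|X_{\mathrm f}\|=O(1)$. Taking $\lambda=0$ then gives $\|X\|=O(1)$. The factorization shows that $\operatorname{dist}(0,\operatorname{sp}H(\lambda))$ is within a constant factor of $\min\{1,\operatorname{dist}(\lambda,\operatorname{sp}P)\}$. The same holds for the free versions. Taking $\lambda=\lambda_{\min}(P)$ and then $\lambda=\min\operatorname{sp}(P_{\mathrm f})$ proves the claim. ∎

In particular, $\|D\|\le\|A\|^2\le Cn$ w.h.p.

### SM2. Proof of Theorem 4.1

For $j\in I_i$, put $t_j=w_i/p_i=1/\operatorname{tr}(\Sigma_iW^{-1})$. Define
$$T=\operatorname{diag}(t_1,\dots,t_n),\qquad Y=T^{1/2}AW^{-1/2}.$$
We have $\operatorname{tr}T=1$, $L^{-1}I\preceq W\preceq LI$, and $L^{-2}\le nt_j\le L^2$. Row $y_j$ of $Y$ has covariance $C_j=B_i/p_i$, and
$$\operatorname{tr}C_j=1,\qquad\sum_jC_j=I,\qquad L^{-4}I\preceq nC_j\preceq L^4I.\tag{S2}$$
At least $n/L$ rows lie outside $I_i$, so $I-B_i\succeq L^{-5}I$. It follows that $L^{-6}n\le\eta\le Ln$. Let $E_i$ denote the coordinate projector onto $I_i$.

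#### Step 1. Nearly annihilated vectors in the free model

By (S1) and (S2), the operators $U=\ell(Y)$ and $V=\ell(Y^\top)$ are isometries, and $Y_{\mathrm f}=U+V^*$. Let $0<\delta\le1$. If $\|\psi\|=1$ and $\|Y_{\mathrm f}\psi\|\le\delta$, then
$$\|VU\psi+\psi\|^2=2\operatorname{Re}\langle U\psi,\,U\psi+V^*\psi\rangle\le2\delta.\tag{S3}$$

For symmetric $K$ and diagonal $N$, define
$$\Psi(K)=V^*KV=\operatorname{diag}\big(\operatorname{tr}(C_jK)\big),\qquad\Phi(N)=U^*NU=\sum_jN_{jj}C_j .$$
Both maps preserve the trace, and neither increases the norm. If $\operatorname{tr}K=0$, we may replace $C_j$ in $\Psi(K)$ by $C_j-L^{-4}I/n$, which is positive semidefinite with trace $1-L^{-4}$. Thus $\|\Psi(K)\|\le(1-L^{-4})\|K\|$ for traceless $K$.

By (S3), $|\langle\psi,(K-\Phi\Psi(K))\psi\rangle|\le2\sqrt{2\delta}\,\|K\|$. Apply this to each iterate of the traceless part of $K$ under $\Phi\Psi$, and sum the geometric series. This gives
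$$\big|\langle\psi,K\psi\rangle-\operatorname{tr}K/n\big|\le C\sqrt\delta\,\|K\|.\tag{S4}$$

Now let $\|\varphi\|=1$ and $\|Y_{\mathrm f}^*\varphi\|\le\delta$. The same argument gives $\varphi=-UV\varphi+r$ with $\|r\|^2\le2\delta$. Using $\Psi\Phi$ in place of $\Phi\Psi$, it also gives
$$\big|\langle\varphi,N\varphi\rangle-\operatorname{tr}N/n\big|\le C\sqrt\delta\,\|N\|\qquad\text{for diagonal }N.\tag{S5}$$

We next evaluate the form associated with $\widetilde D=T^{1/2}DT^{1/2}=\sum_iE_iYWY^\top E_i$. Its free version is
$$\langle\varphi,\widetilde D_{\mathrm f}\varphi\rangle=\sum_i\|W^{1/2}(V+U^*)E_i\varphi\|^2 .$$
Since $U^*E_iU=B_i$, we have
$$(V+U^*)E_i\varphi=(VE_i-B_iV)\varphi+U^*E_ir .$$
The last terms satisfy $\sum_i\|W^{1/2}U^*E_ir\|^2\le2L\delta$.

For the main terms, note that $VE_i-B_iV=\ell(Y^\top E_i-B_iY^\top)$. By (S1) and independence of the rows,
$$\sum_i\|W^{1/2}(VE_i-B_iV)\varphi\|^2=\langle\varphi,N\varphi\rangle,$$
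where $N$ is diagonal with
$$N_{jj}=\sum_i\mathbb E\big\|W^{1/2}(\mathbf 1_{\{j\in I_i\}}I-B_i)y_j\big\|^2\le2L .$$
The covariances of the rows in $I_i$ sum to $B_i$, and those of the other rows sum to $I-B_i$. Therefore
$$\operatorname{tr}N=\sum_i\operatorname{tr}\Big(W\big[B_i(I-B_i)^2+B_i^2(I-B_i)\big]\Big)=\eta .$$
Together with (S5) and the Cauchy–Schwarz inequality, this yields
$$\big|\langle\varphi,\widetilde D_{\mathrm f}\varphi\rangle-\eta/n\big|\le C\sqrt\delta.\tag{S6}$$

#### Step 2. Nearly annihilated vectors of the random matrix

**Lemma S2.** For every $\varepsilon>0$ there is $\delta>0$ with the following property. Given any deterministic family of at most $n^2$ symmetric matrices $K$ with $\|K\|\le1$, w.h.p. both statements below hold.

(i) Every unit vector $v$ with $\|Yv\|\le\delta$ satisfies $|v^\top Kv-\operatorname{tr}K/n|\le\varepsilon$ for all $K$ in the family.

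(ii) Every unit vector $\varphi$ with $\|Y^\top\varphi\|\le\delta$ satisfies $|n\varphi^\top T\varphi-1|\le\varepsilon$ and $|\varphi^\top\widetilde D\varphi-\eta/n|\le\varepsilon$.

*Proof.* Let $O=K-(\operatorname{tr}K/n)I$, and let the constant $C_1$ bound $\|O_{\mathrm f}\|$. By (S4), there is $\delta_0>0$ such that $|\langle\psi,O_{\mathrm f}\psi\rangle|\le\varepsilon/3$ for unit $\psi$ with $\|Y_{\mathrm f}\psi\|\le\delta_0$. Put $\beta=C_1/\delta_0^2$. Considering separately the unit vectors with $\|Y_{\mathrm f}\psi\|\le\delta_0$ and with $\|Y_{\mathrm f}\psi\|>\delta_0$, we get
$$\pm O_{\mathrm f}+\beta Y_{\mathrm f}^*Y_{\mathrm f}\succeq-(\varepsilon/3)I .$$
By Lemma S1, w.h.p. $\pm O+\beta Y^\top Y\succeq-(2\varepsilon/3)I$ for the whole family. This proves (i) whenever $\beta\delta^2\le\varepsilon/3$.

For (ii), repeat the argument with $Y^\top$ in place of $Y$. Use (S5) for $O=nT-I$, and (S6) for $O=\widetilde D-(\eta/n)I$. In the latter case, Lemma S1 applies with $X$ the stack of $\sqrt\beta\,Y^\top$ and $\mathbf A^\top T^{1/2}$, and with $J=\operatorname{diag}(I,\pm I)$. ∎

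#### Step 3. A Gaussian limit and invertibility

For a set $\mathcal J$ of $s$ row indices, let $Y_{\mathcal J}$ consist of those rows. Choose an $n\times s$ matrix $F_{\mathcal J}$ whose columns are orthonormal and orthogonal to all the other rows, as a measurable function of those other rows. Let $G_s$ be an $s\times s$ standard Gaussian matrix. We claim that, for fixed $s$ and every deterministic sequence of sets $\mathcal J$,
$$\sqrt n\,Y_{\mathcal J}F_{\mathcal J}\Rightarrow G_s.\tag{S7}$$

By (S2), $\mathbb E\|YF_{\mathcal J}\|_F^2\le s^2L^4/n$. Hence, w.h.p., Lemma S2(i) applies to every unit vector in the range of $F_{\mathcal J}$. For $j\in\mathcal J\cap I_i$, write $\sqrt n\,y_j=\sum_kz_{jk}q_{jk}$, where the $q_{jk}$ are the columns of $\sqrt{nt_j}\,W^{-1/2}\Sigma_i^{1/2}$. Their norms are at most $L^2$. Apply the lemma to the matrices $L^{-4}nC_j$ and $L^{-4}q_{jk}q_{jk}^\top$. As $\varepsilon$ is arbitrary, we obtain
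$$F_{\mathcal J}^\top(nC_j)F_{\mathcal J}\to I_s,\qquad\max_k\|F_{\mathcal J}^\top q_{jk}\|\to0$$
in probability. The rows in $\mathcal J$ are independent of each other and of $F_{\mathcal J}$. The Lindeberg–Feller theorem, applied conditionally on $F_{\mathcal J}$, gives (S7). Since the sequence of sets was arbitrary, the convergence is uniform in $\mathcal J$.

We also use the following concentration inequality [16]. If $M$ is deterministic and $z$ is a vector of independent copies of $\zeta$, then
$$\mathbb P\big(\big|\|Mz\|-\|M\|_F\big|>t\big)\le2\exp(-ct^2/\|M\|^2).$$
Take $t=\|M\|_F/2$ and use (S2). For any orthogonal projector $P$ of rank $d$ that is independent of $y_j$, we get
$$\mathbb P\big(c\sqrt{d/n}\le\|Py_j\|\le C\sqrt{d/n}\big)\ge1-2e^{-cd}.\tag{S8}$$

By (S8) and a union bound, there is $c_0>0$ such that, w.h.p., no row lies in the span of at most $c_0n$ other rows. On this event, if $Y$ is singular, then more than $c_0n$ rows each lie in the span of the remaining ones. By (S7) with $s=1$, the expected number of such rows is $o(n)$. Markov's inequality shows that $Y$, and hence $A$, is invertible w.h.p.

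#### Step 4. The columns of the inverse

Let $g_1,\dots,g_n$ be the columns of $Y^{-1}$. Put $f=\sum_j\|g_j\|^2$ and $x_j=n\|g_j\|^2/f$, with $x_j=0$ if $Y$ is singular. We claim that
$$\frac1n\sum_k\mathbb Ex_k^2\le C.\tag{S9}$$

We adapt the distance inequality of [18]. Fix $k$ and a set $\mathcal J\not\ni k$ of size $s$, where $1\le s\le n-1$. Let $P$ project onto the range of $F_{\mathcal J\cup\{k\}}$. If $Y$ is invertible, this range contains $g_j$ for every $j\in\mathcal J\cup\{k\}$. Applying $\sum_jg_jy_j^\top=I$ to $Py_k$ gives
$$\|Py_k\|^2g_k=Py_k-\sum_{j\in\mathcal J}\langle Py_j,Py_k\rangle g_j .$$
Also $1=\langle Py_j,g_j\rangle\le\|Py_j\|\|g_j\|$ for $j\in\mathcal J$. Hence
$$\|Py_k\|\|g_k\|\le2\sum_{j\in\mathcal J}\|Py_j\|\|g_j\| .$$
By (S8) and the Cauchy–Schwarz inequality, there is a constant $C_2\ge1$ such that $x_k\le C_2s\sum_{j\in\mathcal J}x_j$, except with probability at most $2(s+1)e^{-cs}$.

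Now choose $\mathcal J$ uniformly at random. Since $\sum_jx_j\le n$, we have $\sum_{j\in\mathcal J}x_j\le4s$ with conditional probability at least $1/2$ given $Y$. Therefore
$$\mathbb P(x_k>4C_2s^2)\le4(s+1)e^{-cs},\qquad1\le s\le n-1 .$$
Together with $x_k\le n$, this proves (S9).

#### Step 5. Sampling

Let $\sigma$ be the smallest singular value of $Y$, and put $M=\sum_jg_jg_j^\top$. Then $\|M\|=\sigma^{-2}$ and $\operatorname{tr}M=f$. Following [18], draw $j_1,\dots,j_s$ independently and uniformly from $[n]$, and set
$$\widehat M=\frac ns\sum_{a=1}^sg_{j_a}g_{j_a}^\top .$$
Given $Y$, this is an average of $s$ independent matrices with mean $M$. By (S9), with expectations restricted to invertible $Y$,
$$\mathbb E\frac{\|\widehat M-M\|_F^2}{f^2}\le\frac Cs,\qquad\mathbb E\frac{(\operatorname{tr}\widehat M-f)^2}{f^2}\le\frac Cs.\tag{S10}$$

For fixed $s$, the sampled indices are distinct w.h.p. and form a set $\mathcal J$. The corresponding columns of $Y^{-1}$ form the matrix $F_{\mathcal J}(Y_{\mathcal J}F_{\mathcal J})^{-1}$. Thus (S7) gives
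$$\|\widehat M\|/n^2\Rightarrow\|G_s^{-1}\|^2/s,\qquad\operatorname{tr}\widehat M/n^2\Rightarrow\|G_s^{-1}\|_F^2/s .$$
By (S10), $\mathbb P(f>2\operatorname{tr}\widehat M)\le4C/s$. Since $s$ can be any fixed integer, it follows that
$$f=O_P(n^2).\tag{S11}$$
The first bound in (S10) now gives, for every $\varepsilon>0$,
$$\lim_{s\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|\widehat M-M\|>\varepsilon n^2\big)=0 .$$
Edelman's theorem [10] states that $s/\|G_s^{-1}\|^2\Rightarrow\xi$ as $s\to\infty$. Letting first $n$ and then $s$ tend to infinity, we conclude that
$$n^2\sigma^2\Rightarrow\xi.\tag{S12}$$

#### Step 6. Return to $A$ and $S$

Fix a small $\varepsilon>0$, and take $\delta$ from Lemma S2 with $K=W^{-1}/L$. Split the singular value decomposition of $Y^{-1}$ as $M_0+M_1$, where $M_0$ collects the singular values of $Y$ that are at most $\delta$. Then $\|M_1\|\le1/\delta$, and $\|M_0\|=1/\sigma$ w.h.p.

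Part (i) of the lemma applies on the range of $M_0$, and part (ii) applies on the range of $M_0^\top$. Hence, w.h.p.,
$$\|W^{-1/2}M_0T^{1/2}\|^2=(1+O(\varepsilon))\frac{\operatorname{tr}W^{-1}}{n^2\sigma^2},\qquad\|W^{-1/2}M_1T^{1/2}\|^2\le\frac C{n\delta^2}.$$
The second quantity is negligible by (S12). Since $A^{-1}=W^{-1/2}Y^{-1}T^{1/2}$ and $\varepsilon$ is arbitrary, we obtain $\xi_n\simeq n^2\sigma^2$. This proves the first assertion.

For the second, let $u$ be a unit vector, and put $\varphi=T^{-1/2}u/\|T^{-1/2}u\|$. Then
$$\|Y^\top\varphi\|\le Cn^{-1/2}\|A^\top u\|,\qquad u^\top Du=\frac{\varphi^\top\widetilde D\varphi}{\varphi^\top T\varphi}.$$
By Lemma S2(ii), every random unit vector $u$ with $\|A^\top u\|^2/n\to0$ in probability satisfies
$$u^\top Du\simeq\eta.\tag{S13}$$

Apply (S13) to a unit vector minimizing $\|A^\top u\|$. By (2.1), for every $\varepsilon>0$, w.h.p.
$$\lambda_{\min}(S)\le(1+\varepsilon)\lambda_{\min}(A^\top A)/\eta .$$
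In particular, $\lambda_{\min}(S)\to0$ in probability. A unit minimizer $u$ of (2.1) has $\|A^\top u\|^2\le\lambda_{\min}(S)\|D\|$, so (S13) applies to it as well. Therefore, w.h.p.,
$$\lambda_{\min}(S)=\frac{\|A^\top u\|^2}{u^\top Du}\ge(1-\varepsilon)\frac{\lambda_{\min}(A^\top A)}\eta .\qquad∎$$

### SM3. Proof of Theorem 4.2

#### Step 1. A positivity criterion

Let $\nu\in\mathbb R$, let $Q$ be a symmetric $mn\times mn$ matrix, and put $\mathcal G=\nu I+\mathbf A_{\mathrm f}Q\mathbf A_{\mathrm f}^*$. For $\gamma\in(0,\infty)^m$, let $\Gamma=\operatorname{diag}(\gamma_i\Sigma_i^{-1})$. Call $\gamma$ a *certificate* if $Q+\Gamma\succ0$ and the diagonal blocks of $K=\Gamma-\Gamma(Q+\Gamma)^{-1}\Gamma$ satisfy
$$\nu+\operatorname{tr}(\Sigma_iK_{ii})\ge\gamma_ip_i\qquad\text{for all }i.\tag{S14}$$

**Lemma S3.** If a certificate exists, then $\mathcal G\succeq0$. If $\mathcal G\succeq\varepsilon I$ for some $\varepsilon>0$, then a certificate exists.

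*Proof.* Let $\gamma$ be a certificate. For a vector $\varphi$ with blocks $\varphi_i$, write $\mathbf A_{\mathrm f}^*\varphi=a+b$, where $a=\ell(\mathbf A^\top)\varphi$ and $b=\ell(\mathbf A)^*\varphi$. By (S1), $\|\ell(Z_i)\|^2=p_i$, so
$$\langle b,\Gamma b\rangle=\sum_i\gamma_i\|\ell(Z_i)^*\varphi_i\|^2\le\sum_i\gamma_ip_i\|\varphi_i\|^2 .$$
Completing the square in $a+b$ and using (S1) gives
$$\langle a+b,Q(a+b)\rangle+\langle b,\Gamma b\rangle\ge\langle a,Ka\rangle=\sum_i\operatorname{tr}(\Sigma_iK_{ii})\|\varphi_i\|^2 .$$
These two inequalities and (S14) show that $\mathcal G\succeq0$.

Conversely, suppose that $\mathcal G\succeq\varepsilon I$. Define
$$M=\mathsf E[\mathcal G^{-1}]\succ0,\qquad K'=\mathsf E[Q-Q\mathbf A_{\mathrm f}^*\mathcal G^{-1}\mathbf A_{\mathrm f}Q].$$
If $Q$ is invertible, apply Fact B to
$$H=\begin{pmatrix}\nu I&\mathbf A\\\mathbf A^\top&-Q^{-1}\end{pmatrix}.$$
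The off-diagonal blocks of $H_{\mathrm f}^{-1}$ change the parity of word length, so $\mathsf E[H_{\mathrm f}^{-1}]=\operatorname{diag}(M,-K')$. We obtain
$$\big(\nu I+\mathbb E[\mathbf AK'\mathbf A^\top]\big)M=I,\qquad\big(I+Q\,\mathbb E[\mathbf A^\top M\mathbf A]\big)K'=Q .$$
Both identities extend to singular $Q$ by continuity.

The first says that $M^{-1}$ is block diagonal with blocks $\gamma_ip_iI$, where $\gamma_i:=(\nu+\operatorname{tr}(\Sigma_iK'_{ii}))/p_i>0$. Hence $\mathbb E[\mathbf A^\top M\mathbf A]=\Gamma^{-1}$. The second identity then gives
$$(I+Q\Gamma^{-1})(I-K'\Gamma^{-1})=I .$$
Thus $Q+\Gamma$ is invertible, $K'=K$, and (S14) holds with equality.

It remains to prove that $Q+\Gamma\succ0$. Replace $Q$ by $Q+\tau I$ with $\tau\ge0$, which preserves $\mathcal G\succeq\varepsilon I$. The resulting symmetric matrix $Q+\tau I+\Gamma(\tau)$ is continuous in $\tau$, always invertible, and positive definite for large $\tau$. It is therefore positive definite at $\tau=0$. ∎

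#### Step 2. The two edges

Let $\mathbf J$ be the $mn\times mn$ matrix all of whose $n\times n$ blocks equal $I$. Then $AA^\top=\mathbf A\mathbf J\mathbf A^\top$. For positive definite $\Pi_i$ with sum $\Pi$, the matrix $\lambda\operatorname{diag}(\Pi_i^{-1})-\mathbf J$ is positive definite exactly when $\Pi\prec\lambda I$. In that case, by the Woodbury identity, the $i$th diagonal block of its inverse is
$$\lambda^{-1}\big(\Pi_i+\Pi_i(\lambda I-\Pi)^{-1}\Pi_i\big).$$
Condition (S14) can be written as
$$\nu/\gamma_i+n-\gamma_i\operatorname{tr}\big(\Sigma_i^{-1}[(Q+\Gamma)^{-1}]_{ii}\big)\ge p_i .$$
Set $\gamma_i=\lambda/c_i$. For $(\nu,Q)=(\lambda,-\mathbf J)$, the certificate conditions become (3.1). For $(\nu,Q)=(0,\lambda I-\mathbf J)$, they become (3.2).

Put $D_{\mathrm f}=\mathbf A_{\mathrm f}\mathbf A_{\mathrm f}^*$. By (S1),
$$\|(A_i)_{\mathrm f}^*\varphi_i\|\ge L^{-1/2}(\sqrt n-\sqrt{p_i})\|\varphi_i\| .$$
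Thus $cnI\preceq D_{\mathrm f}\preceq CnI$, and $cn\le\|A_{\mathrm f}\|^2\le Cn$. Lemma S3 now yields
$$\Lambda_{\mathrm{HBM}}=\|A_{\mathrm f}\|^2,\qquad\Lambda_{\mathrm{APC}}=\min\{\lambda:\lambda D_{\mathrm f}\succeq A_{\mathrm f}A_{\mathrm f}^*\}.$$
In particular, $c\le\Lambda_{\mathrm{APC}}\le C$. Also $\Lambda_{\mathrm{APC}}\le m$, because $\mathbf J\preceq mI$.

Applying Lemma S1 to $-AA^\top/n$ proves the first assertion. The bottom of the spectrum of $(\lambda D_{\mathrm f}-A_{\mathrm f}A_{\mathrm f}^*)/n$ is zero at $\lambda=\Lambda_{\mathrm{APC}}$. It is therefore at least $c\varepsilon$ at $\Lambda_{\mathrm{APC}}+\varepsilon$, and at most $-c\varepsilon$ at $\Lambda_{\mathrm{APC}}-\varepsilon$. Lemma S1 and (2.1) give $|\lambda_{\max}(S)-\Lambda_{\mathrm{APC}}|\le\varepsilon$ w.h.p. ∎

### SM4. Proof of Theorem 4.4

Put $h=1-1/m$. Here $W=\Sigma$, $B_i=I/m$, and $\eta=h\operatorname{tr}\Sigma$. By Corollary 4.3, the lower bound follows from
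$$\Lambda_{\mathrm{APC}}\le h\,\Lambda_{\mathrm{HBM}}/\operatorname{tr}\Sigma.\tag{S15}$$

#### Step 1. A consequence of (3.1)

Take a feasible point $(\lambda_0,c_1,\dots,c_m)$ of (3.1). Put $a=\sum_ic_i$ and $r=\lambda_0/\operatorname{tr}\Sigma$. Let $x_1,\dots,x_n\in(0,1)$ be the eigenvalues of $a\Sigma/\lambda_0$, so that $a=r\sum_kx_k$. Summing (3.1) over $i$ gives
$$\sum_k\Big(rx_k-\frac{x_k}{1-x_k}\Big)\ge n.\tag{S16}$$
Since $1/(1-x)\ge4x$, this forces $r\ge4$.

It suffices to show that $\Lambda_{\mathrm{APC}}\le\lambda:=hr$. This holds if $\lambda\ge m$, which covers $m=2$. Assume from now on that $m\ge3$ and $\lambda<m$.

#### Step 2. A feasible point of (3.2)

Set $\theta=(m-2)/(m-1)$ and $b=\lambda\theta/(m-\lambda)$. In (3.2), take every coefficient equal to $ba/\lambda_0$. The eigenvalue of $\Pi_i$ corresponding to $x=x_k$ is then $\pi=bx/(1+bx)$. Direct substitution, using $mb/\lambda=b+\theta$, gives
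$$\lambda-m\pi=\frac{\lambda(1-\theta x)}{1+bx}>0,\qquad m\Big(\pi-\frac{\pi(1-\pi)}{\lambda-m\pi}\Big)=(m-1)\pi-\frac{\theta x}{1-\theta x}.$$
By (S16), feasibility follows if, for all $x\in(0,1)$,
$$\frac{(m-1)b}{1+bx}+\frac1{1-x}-\frac\theta{1-\theta x}\ge r .$$
Put $u=m-1-(m-2)x$ and $v=ru$, so that $u>1$ and $4<v<m^2$. After division by $(m-2)r$, the inequality reads
$$\frac{m-1}{m^2-v}+\frac1{v(u-1)}\ge\frac1{m-2}.$$
Since $r\ge4$, we have $u-1\le(v-4)/4$. It remains to observe that
$$\frac{m-1}{m^2-v}+\frac4{v(v-4)}-\frac1{m-2}=\frac{(v-2m)^2(v+m-2)}{(m-2)\,v\,(v-4)(m^2-v)}\ge0 .$$
This proves (S15).

#### Step 3. Isotropic data

Let $\Sigma=I$. Step 1 gives $\Lambda_{\mathrm{HBM}}\ge4n$, and the choice $c_i=2p_i$ attains this value.

In (3.2), write $\Pi_i=\pi_iI$ and $g=1/(\lambda-\sum_i\pi_i)>0$. The constraints become $g\pi_i^2+(1-g)\pi_i\ge1/m$. For fixed $g$, the value $\lambda=1/g+\sum_i\pi_i$ is smallest when every $\pi_i$ equals the positive root $\pi$ of the corresponding equation. As $g$ varies, $y=m\pi$ ranges over $(1,m)$, and $\lambda=hy^2/(y-1)$. Hence $\Lambda_{\mathrm{APC}}=4h$, the familiar norm of a sum of $m$ free projections of trace $1/m$. Corollary 4.3 gives the stated formulas. ∎

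### SM5. Proof of Corollary 4.5

(a) The choice $c_i=2p_i$ and $\lambda=4n$ satisfies (3.1). Conversely, take any feasible point, and put $G=(\lambda I-\Pi)^{-1}$ and $x_i=\operatorname{tr}(\Sigma_iG)\in(0,1)$. Whitening gives $x:=\operatorname{tr}G=\sum_ip_ix_i/n$. By Jensen's inequality,
$$\sum_ic_i\ge\sum_i\frac{p_i}{1-x_i}\ge\frac n{1-x}.$$
Moreover, $n\lambda-n\sum_ic_i=\operatorname{tr}G^{-1}\ge n^2/x$. Thus $\lambda\ge n/(1-x)+n/x\ge4n$. Now apply Corollary 4.3 with $W=I$.

(b) For two machines, $D^{-1/2}AA^\top D^{-1/2}$ has identity diagonal blocks, and its off-diagonal block has norm $\cos\theta_{\mathrm H}$. The extreme eigenvalues of $S$ are therefore $1\pm\cos\theta_{\mathrm H}$. By Theorem 4.1, $\theta_{\mathrm H}\to0$ in probability, so $\lambda_{\min}(S)\simeq\theta_{\mathrm H}^2/2$ and $\lambda_{\max}(S)\simeq2$. Both claims follow, using $\eta=2\operatorname{tr}(B_1B_2)$ and part (a) for whitened data.

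(c) By (S1), $\big|\|(A_i)_{\mathrm f}^*\varphi_i\|-\sqrt n\,\|\varphi_i\|\big|\le\sqrt{Lp_i}\,\|\varphi_i\|$. Hence $\|D_{\mathrm f}/n-I\|\to0$, and Lemma S1 gives $\|D/n-I\|\to0$ in probability. By (2.1), $\kappa(S)\simeq\kappa(A^\top A)$. ∎

### SM6. Proof of Proposition 5.3

Put $G=AA^\top$ and $p=n/m$. We have $\lambda_{\max}(G)\simeq\mu^2n^2$, $\max_jG_{jj}=O_P(n)$, and $1\le\lambda_{\max}(S)\le m$.

An orthogonal change of variables leaves $G$ and $D$ unchanged and moves the mean into the first column. The other columns then form an $n\times(n-1)$ standard Gaussian matrix $X$. We use two known Gaussian estimates:

- The second smallest singular value of $G_n$ is $O_P(n^{-1/2})$ [17].
- The smallest singular value of a $p\times(n-1)$ standard Gaussian matrix is at least $\sqrt{n-1}-\sqrt p-t$, with probability at least $1-e^{-t^2/2}$ [8].

The first estimate and interlacing give $\lambda_{\min}(G)\le\lambda_{\min}(X^\top X)=O_P(1/n)$. The second gives $D\succeq cnI$ w.h.p. By (2.1), w.h.p.
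$$\lambda_{\min}(S)\le\lambda_{\min}(G)/(cn).\tag{S17}$$
In particular, $n^2/\kappa(S)$ is tight.

For the reverse bound, (S11) gives $\|G_n^{-1}\|_F^2=O_P(n)$. By interlacing, $\operatorname{tr}(X^\top X)^{-1}=O_P(n)$ and
$$\operatorname{tr}G^{-1}\le\frac1{\lambda_{\min}(G)}+\operatorname{tr}(X^\top X)^{-1}=O_P\Big(\frac1{\lambda_{\min}(G)}\Big).$$
Condition on the unordered set of rows. Their order is uniform, so two given rows share a machine with probability $q=(p-1)/(n-1)$. The conditional mean of $\operatorname{tr}S^{-1}=\operatorname{tr}(DG^{-1})$ is therefore
$$(1-q)\sum_jG_{jj}(G^{-1})_{jj}+qn=O_P\Big(\frac n{\lambda_{\min}(G)}\Big).$$
Markov's inequality gives $1/\lambda_{\min}(S)=O_P(n/\lambda_{\min}(G))$. Together with (S17), this shows that $\kappa(G)/(n\kappa(S))$ and its reciprocal are tight. Both condition numbers tend to infinity in probability, so $R_n^2\simeq\kappa(G)/\kappa(S)$, which completes the proof. ∎
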